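# The cost of a compactly supported weight in the nonlinear structural errors-in-variables model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the errors-in-variables model with standard Gaussian measurement error and unknown design density, the estimator of Taupin (2001) uses a response only when the observed covariate lies in a fixed bounded interval. We study the best rate attainable from these data, in the minimax sense over a class of bounded design densities. Let the regression function be a sum of cosines of degree $m$ whose leading coefficient stays away from zero. With Gaussian regression errors, the minimax risk lies between $n^{-1/2}(\log n)^c$ and $n^{-1/2}(\log n)^C$, where $0<c<C$. If the regression errors are only conditionally centered, with bounded conditional variance, it equals $n^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log n}\}$. The constant $\kappa$ belongs to $(0,m)$ and tends to Taupin's constant $m$ as the interval shrinks. We also prove that the parametric rate is unattainable for the intercept of every nonconstant entire regression function bounded on the real line, even with Gaussian errors.

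*Key words and phrases.* Errors-in-variables model, minimax lower bound, entire function, harmonic measure.

## 1. Introduction

Consider $n$ independent copies of a pair $(Y,Z)$ generated by

$$Y=f_\beta(X)+\xi,\qquad Z=X+\varepsilon .$$

The function $f_\beta$ is known up to $\beta\in\Theta$, the latent variable $X$ has an unknown density $g$, and $\varepsilon$ is standard Gaussian and independent of $(X,\xi)$.

For Gaussian $\xi$, Taupin [17] estimated $\beta$ by minimizing

$$\sum_{i=1}^nW(Z_i)\,[Y_i-\widehat\Phi_\beta(Z_i)]^2. \tag{1.1}$$

Here $W$ has compact support, and $\widehat\Phi_\beta$ is an estimate of $\mathbb E[f_\beta(X)\mid Z=\cdot\,]$ computed from the $Z_i$ alone. She obtained the rate $n^{-1/2}$ for polynomials and exponentials. For $\sum_{l\le m}\beta_l\cos(lx)$, which is no less regular, she obtained only $n^{-1/2}\exp\{m\sqrt{\log n}\}$. Butucea and Taupin [2, Example 3] later reached $n^{-1/2}$ for cosines with a criterion involving all the responses. One may therefore suspect that the loss in [17] would disappear with a better kernel or a better proof. We show that it would not.

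If $W$ vanishes outside $I=[-a,a]$, the minimizer of (1.1) is a function of

$$O_i=\big(Z_i,\;Y_i\mathbf 1_I(Z_i)\big),\qquad i=1,\dots,n. \tag{1.2}$$

This remains true whatever the kernel, the bandwidth or the estimate $\widehat\Phi_\beta$. The minimax risk of the experiment (1.2) thus limits every improvement of the method. The same data arise when an outcome is measured only on subjects selected by a noisy screening test.

Let us recall the closest work. Matias and Taupin [12] gave lower bounds for the numerator of $\mathbb E[f(X)\mid Z=z]$ when $f$ is polynomial or trigonometric, and Pensky [13] treated general linear functionals of $g$. Those bounds concern the $Z_i$ alone. They do not transfer to $\beta$, as the polynomial case shows. Chen, Gu and Kwon [4] proved that projection coefficients on nonanalytic transforms of $X$ cannot be estimated at a polynomial rate. Selection on a noisy covariate was studied, for treatment effects, by Robbins and Zhang [16] and by Eckles, Ignatiadis, Wager and Wu [6]. We know of no earlier lower bound for $\beta$ in (1.2).

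We prove three results, all minimax over a class of bounded densities $g$. The first two concern sums of cosines with nonzero leading coefficient.

1. With Gaussian $\xi$, the factor $\exp\{m\sqrt{\log n}\}$ can be reduced to a power of $\log n$, and no further. The improved estimator uses the same data as (1.1), but exploits moments of $Y$ of all orders.
2. The criterion (1.1) rests only on $\mathbb E[Y\mid Z]=\mathbb E[f_\beta(X)\mid Z]$. In the model defined by $\mathbb E[\xi\mid X]=0$ and a variance bound, a factor $\exp\{\kappa\sqrt{\log n}\}$ is unavoidable, and we identify the optimal $\kappa$.
3. The obstruction extends beyond cosines. If $f$ is entire, nonconstant and bounded on $\mathbb R$, the intercept of $\beta+f(x)$ cannot be estimated from (1.2) at the rate $n^{-1/2}$.

The estimators are defined in Section 2 and the results are stated in Section 3. Section 4 contains examples and Section 5 the proofs. Two technical lemmas are deferred to the Appendix.

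## 2. Construction of the estimators

**Notation.** We write $\eta$ for the standard Gaussian density, $h=\eta*g$ for the density of $Z$, and $u^\star(t)=\int e^{itx}u(x)\,dx$. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the unknown parameters.

**Assumptions.** Fix $a>0$ and $M\ge4$.

**(A1)** The density $g$ belongs to $\mathcal G=\{g:\ g\le M,\ \int_{-M}^Mg\ge1/2\}$.

**(A2)** $f_\beta(x)=\sum_{l=0}^m\beta_l\cos(lx)$ with $m\ge1$. The set $\Theta\subset\mathbb R^{m+1}$ is compact with nonempty interior, and $\beta_m\ne0$ on $\Theta$.

We consider two models for the regression error.

**(N)** $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $\sigma^2\in(0,M]$ unknown.

**(CM)** $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi^2\mid X]\le M$.

The corresponding minimax risks $\inf_{\widehat\beta}\sup\mathbb E|\widehat\beta-\beta|$ are denoted by $R_n^{N}$ and $R_n^{CM}$. The infimum is over functions of (1.2). The supremum is over $\beta\in\Theta$, $g\in\mathcal G$ and the error laws of the model.

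### 2.1. The estimator in model (N)

To $P=(\beta,\sigma^2,g)$ we associate $h$ and

$$Q(s,z)=h(z)\,\mathbb E[e^{sY}\mid Z=z]=e^{\sigma^2s^2/2}\,\eta*(e^{sf_\beta}g)(z),\qquad s\in\mathbb C.$$

We compare two such pairs by

$$d(P,\tilde P)=\sup_{\mathbb R}|h-\tilde h|+\sup_{|s|\le1,\ z\in I}|Q(s,z)-\tilde Q(s,z)|.$$

Let $\widehat h$ be the estimator of $h$ with kernel $\sin(Tx)/(\pi x)$, where $T=\sqrt{\log n}$. With $p_j$ the orthonormal Legendre polynomials of $I$, set

$$\widehat Q(s,z)=\sum_{j\le\lceil\log n\rceil}p_j(z)\,\frac1n\sum_{i=1}^ne^{sY_i}p_j(Z_i)\mathbf 1_I(Z_i).$$

Fix a sequence of parameters that is dense for $d$. We let $\widehat P=(\widehat\beta,\widehat\sigma^2,\widehat g)$ be its first element whose $d$-distance to $(\widehat h,\widehat Q)$ is within $1/n$ of the infimum.

### 2.2. The estimator in model (CM)

Let $\mathcal E(T)$ be the set of entire functions $\varphi$ such that

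$$|\varphi(t)|\le e^{a|\operatorname{Im}t|}\ \text{ on }\mathbb C,\qquad|\varphi(t)|\le e^{-m|t|}\ \text{ on }[-T,T].$$

Define

$$\Omega(T)=\sup_{\varphi\in\mathcal E(T)}|\varphi(0)|,\qquad\kappa=\kappa(a,m)=\inf_{T>0}\frac{-\log\Omega(T)}{T}. \tag{2.1}$$

Fix $\rho\in(0,1)$. Choose $T_0$ and $\varphi_0\in\mathcal E(T_0)$ with $\varphi_0(0)\ge e^{-(\kappa+\rho)T_0}$. By symmetrization we may take $\varphi_0$ even and real on $\mathbb R$. With $T=\sqrt{\log n}$ and $N=\lceil(T+2m)/T_0\rceil$, put

$$\varphi_n(t)=\big[\varphi_0\big((1-\rho)t/N\big)/\varphi_0(0)\big]^N .$$

Let $k_1,\dots,k_J$ be given by Lemma A.1 with $r=\rho a$, and define $w_j$ by $w_j^\star=\varphi_nk_j^\star$. These functions are real, and they are supported in $I$ by the Paley–Wiener theorem.

Set $u_{jl}(x)=(\eta*w_j)(x)\cos(lx)$ and $B_{jl}=\mathbb E\,u_{jl}(X)$. In model (CM), $b_j=\mathbb E[w_j(Z)Y]$ satisfies $b=B\beta$. We estimate these quantities by

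$$\widehat b_j=\frac1n\sum_{i=1}^nw_j(Z_i)Y_i,\qquad\widehat B_{jl}=\frac1{2\pi n}\sum_{i=1}^n\int_{|t|\le T+m}u_{jl}^\star(-t)\,e^{t^2/2+itZ_i}\,dt,$$

and we let $\widehat\beta_\rho$ minimize $|\widehat B\beta-\widehat b|$ over $\Theta$.

## 3. Asymptotic properties

**Theorem 3.1.** *Under (A1) and (A2), there are constants $0<c<C$ such that, for $n$ large,*

$$n^{-1/2}(\log n)^c\le R_n^N\le n^{-1/2}(\log n)^C.$$

*The lower bound holds even if $\sigma^2=1$ is known. The upper bound holds for $\mathbb E|\widehat\beta-\beta|+\mathbb E|\widehat\sigma^2-\sigma^2|$, with the estimator of Section 2.1.*

**Theorem 3.2.** *Under (A1) and (A2), for every $\rho\in(0,1)$ and $n$ large,*

$$c\,n^{-1/2}e^{\kappa\sqrt{\log n}}\le R_n^{CM}\le\sup\mathbb E|\widehat\beta_\rho-\beta|\le C_\rho\Big(\frac{\log n}{n}\Big)^{1/2}e^{(\kappa+(m+1)\rho)\sqrt{\log n}}.$$

*Consequently $R_n^{CM}=n^{-1/2}\exp\{(\kappa+o(1))\sqrt{\log n}\}$.*

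**Proposition 3.1.** *With $\alpha=\pi a/(2m)$,*

$$\frac{2m}{\pi\cosh(\alpha+1)}\le\kappa\le\frac{2m}\pi\arcsin\frac1{\cosh\alpha}.$$

*In particular $0<\kappa<m$, and $\kappa$ lies between two absolute multiples of $me^{-\pi a/(2m)}$. Moreover $\kappa\to m$ as $a\to0$.*

**Theorem 3.3.** *Let $f$ be a nonconstant entire function, real and bounded on $\mathbb R$. Let $f_\beta=\beta+f$ and $\Theta=[-1,1]$, and assume (A1). Then $\sqrt n\,R_n^N\to\infty$, even if $\sigma^2=1$ is known.*

**Remark 3.1.** The alternatives used for Theorem 3.2 have a joint density of $(X,Y)$ within a factor $1+o(1)$ of a density from model (N). A vanishing departure from normality is thus enough to bring back a rate of the form found in [17].

**Remark 3.2.** We do not determine the exact power of $\log n$ in Theorem 3.1. Our lower bounds are minimax statements, so they do not exclude superefficiency at a given $(\beta,g)$.

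## 4. Applications

**Example 4.1 (Sum of cosines).** Under (A2), no weight supported in a fixed interval and no estimate $\widehat\Phi_\beta$ make the minimizer of (1.1) uniformly $\sqrt n$-consistent over $\Theta\times\mathcal G$. In model (CM), the constant $m$ of [17] is the limit of the optimal constant for short intervals. Lengthening the interval reduces the optimal constant exponentially, but never to zero.

**Example 4.2 (Bounded entire functions).** Theorem 3.3 applies to $e^{-x^2}$, to $\sin x/x$ and to the Gaussian distribution function. The polynomials and exponentials for which [17] reaches $n^{-1/2}$ are entire too, but they are unbounded.

**Example 4.3 (A function with poles).** Take $f_\beta(x)=\beta+1/(1+x^2)$. As in [2, Example 4], we clear the denominator. Let $k\ge0$ be smooth, nonzero and supported in $I$. Since $x\,(\eta*k)(x)=\eta*(zk-k')(x)$, the function $w=k+(z-d/dz)^2k$ is supported in $I$ and satisfies $\eta*w=(1+x^2)\,\eta*k$. Hence

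$$\mathbb E[w(Z)Y]=\beta\,\mathbb E\,w(Z)+\mathbb E\,k(Z),\qquad\inf_{\mathcal G}\mathbb E\,w(Z)>0 .$$

This moment equation gives the rate $n^{-1/2}$ in both models. The word "entire" therefore cannot be dropped from Theorem 3.3. From the data (1.2), this function with poles is easier to handle than any nonconstant bounded entire function.

## 5. Proofs

We use two classical facts.

**(F1)** Suppose two parameter values have $|\beta-\tilde\beta|=\delta$, and the $\chi^2$-divergence between the corresponding laws of $O_1$ is at most $1/n$. Then the minimax risk is at least $c\delta$, with $c$ absolute [19, Chapter 2].

**(F2)** (Two-constants theorem [15].) For $a<r<R$ there is $\theta\in(0,1)$ such that every entire $F$ satisfies

$$\sup_{|\zeta|\le r}|F|\le\Big(\sup_I|F|\Big)^\theta\Big(\sup_{|\zeta|\le R}|F|\Big)^{1-\theta}.$$

The lower bounds involve the density $g_0(x)=2(x-\sin x)/(\pi x^3)$. It is entire, it is at most $1$ on $\mathbb R$, and it gives mass more than $0.6$ to $[-4,4]$. Moreover

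$$g_0(x)\asymp(1+x^2)^{-1},\qquad|g_0(x+iy)|\le Ce^{|y|}g_0(x). \tag{5.1}$$

Both properties in (5.1) pass to $h_0=\eta*g_0$. Every density within a factor $1+o(1)$ of $g_0$ eventually belongs to $\mathcal G$.

### 5.1. Proof of the upper bound in Theorem 3.1

The main point is a stability inequality.

**Proposition 5.1.** *Assume (A1) and (A2). There are $\Delta_0,C>0$ such that $d(P,\tilde P)\le\Delta\le\Delta_0$ implies*

$$\delta:=|\beta-\tilde\beta|+|\sigma^2-\tilde\sigma^2|\le\Delta L^C,\qquad L=\log(2/\Delta).$$

*Proof.* We may assume $\delta>\Delta$. Write $f=f_\beta$ and $\tilde f=f_{\tilde\beta}$, and define the entire functions

$$D_l(\zeta)=\delta^{-1}\int f(x)^le^{x\zeta-x^2/2}(g-\tilde g)(x)\,dx,\qquad H=D_0.$$

On $\mathbb R$ we have $\delta\eta D_l=\eta*(f^l(g-\tilde g))$. Hence, for real $z$ and $\tau$,

$$|H(z)|\le3(\Delta/\delta)e^{z^2/2},\qquad|H(z+i\tau)|\le e^{L+z^2/2}. \tag{5.2}$$

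For $|s|\le1$,

$$\eta*\big(e^{sf}(g-\tilde g)\big)=e^{-\sigma^2s^2/2}(Q-\tilde Q)+\eta*\big[(e^{s\tilde f+(\tilde\sigma^2-\sigma^2)s^2/2}-e^{sf})\tilde g\big].$$

The right side is $O(\delta)$ on $I$. Cauchy's inequalities in $s$ give

$$\sup_I|D_l|\le C\,l!\qquad(l\ge0). \tag{5.3}$$

Take $r=a+2m$, $R=2r$, $\theta$ from (F2) and $\tau_0=2R/\theta$. Put

$$u=\log(|H|/3),\qquad\Lambda=\sup_{\tau\in\mathbb R}\frac{u_+(i\tau)}{|\tau|+\tau_0}.$$

By (5.2), $\Lambda$ is finite. We shall bound $\Lambda$ in terms of itself.

*Step 1: leaving the imaginary axis.* We claim that

$$u(z+i\tau)\le\Lambda(|\tau|+\tau_0)+C(1+|\tau|)\log L\qquad(|z|\le R,\ |\tau|\le2L). \tag{5.4}$$

The four quadrants are treated alike, so consider the first. As a function of $w=(z+i\tau)^2$, the function $v=u-\Lambda(\tau+\tau_0)$ is subharmonic in the upper half-plane. It is at most $w_+$ for real $w$, and at most $L^3$ on $|w|=L^3$.

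Let $\phi(t)=t_+$ for $|t|\le L^3$, and $\phi(t)=2L^3$ otherwise. Seen from the semicircle $|w|=L^3$, the set $\{|t|>L^3\}$ has harmonic measure $1/2$. The Poisson integral of $\phi$ therefore dominates $v$ on the boundary of the half-disc, and so inside it. For $|w|\le L^3/2$ we have

$$\phi(t)\le(\operatorname{Re}w)_++4\min(|t-\operatorname{Re}w|,L^3).$$

Integrating against the Poisson kernel gives $v\le(\operatorname{Re}w)_++C(1+\operatorname{Im}w)\log L$. Since $\operatorname{Re}w\le R^2$ and $\operatorname{Im}w\le2R\tau$, this proves (5.4).

*Step 2: returning to the imaginary axis.* For every integer $k$,

$$e^{ikx}=\sum_{0\le l\le|k|/m}\ \sum_{|j|\le m}\pi_{lj}\,e^{ijx}f(x)^l,\qquad\sum|\pi_{lj}|\le C^{|k|+1}. \tag{5.5}$$

This is trivial for $|k|\le m$. For $k>m$, the difference $e^{ikx}-(2/\beta_m)f(x)e^{i(k-m)x}$ is a combination, with bounded coefficients, of frequencies of modulus less than $k$. Induction and conjugation give (5.5).

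Let $0\le\tau\le L$ and $k=\lfloor\tau\rfloor$. By (5.5),

$$H(i\tau)=\sum_{l,j}\pi_{lj}D_l\big(i(\tau-k+j)\big),$$

and all the arguments on the right have modulus at most $r$. Conversely, expanding $f^l$ writes $D_l(\zeta)$ as a combination of the $H(\zeta+ij)$, $|j|\le ml\le\tau$, with coefficients of total modulus at most $C^l$. Thus (5.4) yields

$$\sup_{|\zeta|\le R}\log|D_l|\le\Lambda(\tau+\tau_0+R)+C(1+\tau)\log L.$$

By (5.3), $\sup_I\log|D_l|\le C(1+\tau)\log L$. Applying (F2) to each $D_l$, we obtain

$$\begin{aligned}u(i\tau)&\le(1-\theta)\Lambda(\tau+\tau_0+R)+C(1+\tau)\log L\\&\le\big[(1-\theta/2)\Lambda+C\log L\big](\tau+\tau_0).\end{aligned}$$

For $\tau>L$ we have $u(i\tau)\le\tau$ by (5.2). Also $u(-i\tau)=u(i\tau)$. Hence $\Lambda\le(1-\theta/2)\Lambda+C\log L$, that is, $\Lambda\le C\log L$.

*Step 3: conclusion.* Now (5.4) gives $|H|\le L^C$ on $|\zeta|\le R$. By (5.2) and (F2), $|H|\le\mu:=(\Delta/\delta)^\theta L^C$ on $|\zeta|\le r$. It follows that $D_0,D_1,D_2$ are $O(\mu)$ on $I$.

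The first two derivatives of $Q-\tilde Q$ at $s=0$ are

$$\delta\eta D_1+\eta*\big((f-\tilde f)\tilde g\big),$$

$$\delta\eta(D_2+\sigma^2D_0)+\eta*\big((f^2-\tilde f^2)\tilde g\big)+(\sigma^2-\tilde\sigma^2)\tilde h .$$

Both are $O(\Delta)$ on $I$, and $\Delta\le\delta\mu$. The first expression and Lemma A.1 give $|\beta-\tilde\beta|\le C\delta\mu$. Since $\tilde h\ge c$ on $I$, the second then gives $|\sigma^2-\tilde\sigma^2|\le C\delta\mu$. Therefore $\mu\ge c$, which means $\delta/\Delta\le L^C$. □

Let $\widehat d$ be the distance from $(\widehat h,\widehat Q)$ to the true $(h,Q)$. Fourier inversion and $|h^\star(t)|\le e^{-t^2/2}$ give $\mathbb E\sup|\widehat h-h|\le C(\log n/n)^{1/2}$.

For $|s|\le1$, the functions $Q(s,\cdot)$ are entire and uniformly bounded on compact sets. Their Legendre coefficients are thus $O(e^{-2j})$, and the bias of $\widehat Q$ is $O(1/n)$. For the random part, expand $e^{sY}$ in powers of $s$, and use

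$$\sup_I|p_j|\le C\sqrt{j+1},\qquad\sum_l(\mathbb EY^{2l})^{1/2}/l!\le C.$$

This gives $\mathbb E\widehat d\le C(\log n)^2/\sqrt n$.

By construction $d(\widehat P,P)\le\Delta:=2\widehat d+1/n$. If $\Delta\le\Delta_0$, Proposition 5.1 bounds the estimation error by $\Delta(\log2n)^C$. Otherwise the error is at most $C\Delta$, because the parameters are bounded. Taking expectations finishes the proof. □

### 5.2. Proof of the lower bound in Theorem 3.1

Fix $\beta$ interior to $\Theta$, take $\sigma^2=1$ and write $f=f_\beta$. Set

$$\Pi\nu(y,z)=\int\eta(y-f(x))\eta(z-x)\nu(x)\,dx,\qquad\mathcal Lu(\zeta)=\int e^{x\zeta}u(x)\,dx .$$

The density of $O_1$ is $\Pi g$ when $z\in I$, and $\eta*g$ otherwise. Since $f$ is bounded, $\Pi g\ge c\,\eta(y)e^{-C|y|}$ for $z\in I$ and $g\in\mathcal G$. We write $O_I(t)$ for a function bounded by $Ct\,\eta(y)e^{C|y|}$ on $\mathbb R\times I$.

We look for a change of $g$ that imitates a shift of $Y$ inside $I$ and hardly affects the law of $Z$. Let $g_1\le1$ be a smooth density with compact support in $(-1,1)\cap\{f'\ne0\}$, and put $b=e^{-x^2/2}g_1/f'$. Apply Lemma A.2 with $p=a+1$ and $B=9p$. It provides $A$ and, for every large $K$, a measure $\mu$ and a function $\Psi$.

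*Step 1: imitating the shift.* Truncate the series of the logarithm:

$$S(z)=A-\frac1{2\pi}\sum_{j=1}^K\frac{(1-e^{2\pi(z-A)})^j}{j}=\sum_{j=0}^Ks_je^{2\pi jz}.$$

Then $\sum|s_j|\le C2^K$. Moreover $|S(z)-z|\le C\varrho$ on $[-A,A]$, where $\varrho=(1-e^{-4\pi A})^K\ge e^{-K}$. Define

$$u_1=b'+\sum_{j=0}^Ks_j\,b(\cdot-2\pi j),\qquad\text{so that}\qquad\mathcal Lu_1(\zeta)=(S(\zeta)-\zeta)\,\mathcal Lb(\zeta).$$

Recall that $\eta(z-x)e^{x^2/2}=\eta(z)e^{xz}$. Integration by parts in the term $b'$, and the periodicity of $f$ in the other terms, give

$$\Pi(e^{x^2/2}u_1)=\partial_y\Pi g_1+(S(z)-z)\,\Pi(e^{x^2/2}b)=\partial_y\Pi g_1+O_I(\varrho). \tag{5.6}$$

*Step 2: restoring the law of $Z$.* The function $\gamma_\lambda(x)=(4\pi\lambda)^{-1/2}e^{-x^2/(4\lambda)}$ satisfies $\mathcal L\gamma_\lambda(\zeta)=e^{\lambda\zeta^2}$. Put

$$u_2=\int u_1*\gamma_\lambda\,d\mu(\lambda),\qquad\text{so that}\qquad\mathcal Lu_2=\Psi\,\mathcal Lu_1 .$$

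On the support of $\mu$ we have $\operatorname{Re}(1/(4\lambda))\ge3/2$, and $u_1$ is supported in $[-1,2\pi K+1]$. Hence

$$|u_1(x)|+|u_2(x)|\le\exp(e^{CK})\,e^{-x^2}. \tag{5.7}$$

Since $b$ is smooth, Lemma A.2(i) gives

$$|\mathcal Lu_2(\pm p+i\tau)|\le\frac{C2^Ke^{2\pi pK-9pK}}{1+\tau^2}\le\frac{Ce^{-K}}{1+\tau^2}.$$

By Fourier inversion, $|u_2(x)|\le Ce^{-K-p|x|}$. As $p=a+1$, it follows that

$$\Pi(e^{x^2/2}u_2)=O_I(\varrho). \tag{5.8}$$

On the real line, $\mathcal L(u_1-u_2)=(1-\Psi)\mathcal Lu_1$. This is $O(\varrho)$ on $[-A,A]$ by Lemma A.2(ii). For $|z|\ge A$, Lemma A.2(iii) bounds it by

$$C2^Ke^{(2\pi K+2)|z|}\,e^{-9K|z|+z^2/3}\le Ce^{-K+z^2/3}.$$

Thus $\nu_1=e^{x^2/2}\operatorname{Re}(u_1-u_2)$ satisfies $|\eta*\nu_1(z)|\le C\varrho e^{-z^2/6}$. In particular $\int\nu_1=O(\varrho)$. By (5.6) and (5.8), the function $\nu=\nu_1-(\int\nu_1)g_1$ satisfies

$$\int\nu=0,\qquad|\eta*\nu(z)|\le C\varrho e^{-z^2/6},\qquad\Pi\nu=\partial_y\Pi g_1+O_I(\varrho). \tag{5.9}$$

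*Step 3: the two hypotheses.* Take $K=\lfloor c\log\log n\rfloor$, with $c$ so small that (5.7) gives $|\nu|\le n^{1/10}e^{-x^2/2}$. Then $1/\varrho$ is of the order of a positive power of $\log n$. For a small $c_1>0$, put

$$\delta=c_1(n\varrho)^{-1/2},\qquad g=(1-\varrho)g_1+\varrho g_0,\qquad\tilde g=g+\delta\nu .$$

For $n$ large, $\delta|\nu|\le\varrho g_0/2$, so both densities belong to $\mathcal G$. Let $\tilde\beta$ be $\beta$ with its intercept increased by $\delta$.

For $z\in I$, the density under $(\tilde\beta,\tilde g)$ is

$$\Pi\tilde g(y-\delta,z)=\Pi g-\delta\,\partial_y\Pi g+\delta\,\Pi\nu+O_I(\delta^2n^{1/10})=\Pi g+O_I(\delta\varrho).$$

This part contributes $O(\delta^2\varrho^2)$ to the $\chi^2$-divergence. Outside $I$ we use $\eta*g\ge\varrho h_0$ and (5.9), and the contribution is $O(\delta^2\varrho)$. The total is at most $1/n$ when $c_1$ is small. By (F1), $R_n^N\ge c(n\varrho)^{-1/2}$, which proves the bound. □

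### 5.3. Proof of Theorem 3.2

*Upper bound.* Constants may depend on $\rho$ here. Put $A_n=\varphi_0(0)^{-N}\le Ce^{(\kappa+\rho)T}$. Then $|\varphi_n|\le A_n$ on $\mathbb R$, and

$$|\varphi_n(t)|\le A_ne^{-(1-\rho)m|t|}\qquad(|t|\le T+2m).$$

Since $\varphi_0$ is even and bounded on $\mathbb R$, we also have $|\varphi_n(t)|\le e^{Ct^2/N}$ and $\varphi_n(t)\to1$. By dominated convergence in the Fourier domain, $\eta*w_j\to\eta*k_j$ uniformly. Lemma A.1 then shows that $|Bv|\ge c|v|$ for all $v\in\mathbb R^{m+1}$, all $g\in\mathcal G$ and $n$ large.

As $\sup|w_j|\le CA_n$, we have $\mathbb E|\widehat b-b|\le CA_n/\sqrt n$. Next,

$$u_{jl}^\star(t)=\tfrac12\sum_\pm(\varphi_nk_j^\star)(t\pm l)\,e^{-(t\pm l)^2/2}.$$

Hence $|u_{jl}^\star(t)|e^{t^2/2}\le CA_ne^{\rho mT}$ for $|t|\le T+m$, and $\int_{|t|>T+m}|u^\star_{jl}|\le CA_n/\sqrt n$. By Parseval's formula,

$$\mathbb E\|\widehat B-B\|\le CTA_ne^{\rho mT}/\sqrt n .$$

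The definition of $\widehat\beta_\rho$ gives $|B(\widehat\beta_\rho-\beta)|\le C\|\widehat B-B\|+2|\widehat b-b|$, and the bound follows.

*Lower bound.* Fix $\beta$ interior to $\Theta$, write $f=f_\beta$, and let $T$ be large.

*Step 1: duality.* We follow the principle of [5, 14]. On the complex space $C(I)$, consider the seminorm

$$q(u)=\inf\Big\{\sup_{z\in I}\Big|u(z)-\sum_j\mu_je^{it_jz}\Big|+\sum_j|\mu_j|e^{-m|t_j|}\Big\},$$

where the infimum is over finite sums with $t_j\in[-T,T]$. By the Hahn–Banach theorem, some linear form dominated by $q$ takes the value $q(1)$ at the constant $1$. This form is a measure on $I$ of total variation at most one, and its Fourier transform belongs to $\mathcal E(T)$. So $q(1)\le\Omega(T)\le e^{-\kappa T}$. We may therefore choose $\mu_j,t_j$ with

$$\sup_I\Big|1-\sum_j\mu_je^{it_jz}\Big|+\sum_j|\mu_j|e^{-m|t_j|}\le2e^{-\kappa T}. \tag{5.10}$$

In particular $\sum|\mu_j|\le2e^{mT}$.

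*Step 2: dividing by $f$.* Write $e^{imx}f(x)=U(e^{ix})$, where $U$ is a polynomial of degree $2m$ with $U(0)=\beta_m/2\ne0$. Let $V$ be the Taylor polynomial of $1/U$ at $0$ of degree $N=\lceil T\rceil$. The $k$th coefficients of $V$ and $UV$ are at most $C^{k+1}$ in modulus. The polynomial $UV-1$ contains only the degrees $N+1,\dots,N+2m$. For $0\le t\le T$, define

$$\nu_t(x)=e^{t^2/2}g_0(x-it)\,e^{i(t+m)x}V(e^{ix}),\qquad\nu_{-t}=\overline{\nu_t}\quad(t>0).$$

A shift of contour gives, for $k\ge0$,

$$\eta*\big[e^{t^2/2}g_0(x-it)e^{i(t+k)x}\big](z)=e^{i(t+k)z-tk-k^2/2}\,h_0(z+ik).$$

With (5.1) we deduce, for $|t|\le T$,

$$|\eta*\nu_t|\le Ce^{-m|t|}h_0,\qquad|\eta*(f\nu_t)-e^{itz}h_0|\le e^{CT-T^2/2}h_0,\qquad|\nu_t|\le e^{CT+T^2/2}g_0 .$$

Let $\nu=-\operatorname{Re}\sum_j\mu_j\nu_{t_j}$. By (5.10),

$$|\eta*\nu|\le Ce^{-\kappa T}h_0,\qquad\sup_I|\eta*(f\nu+g_0)|\le Ce^{-\kappa T},\qquad|\nu|\le e^{CT+T^2/2}g_0. \tag{5.11}$$

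Since $\int\nu=O(e^{-\kappa T})$, replacing $\nu$ by $\nu-(\int\nu)g_0$ preserves (5.11). So we may assume $\int\nu=0$.

*Step 3: the two hypotheses.* Take $T=\sqrt{\log n}-C_1$ and $\delta=c_1n^{-1/2}e^{\kappa T}$. If $C_1$ is large, then $\delta\sup|\nu/g_0|\to0$. Let

$$e_0(y)=\tfrac12\mathbf 1_{|y|\le1},\qquad e_1(y)=\tfrac32y\,\mathbf 1_{|y|\le1}.$$

We compare the following two densities of $(X,Y)$:

$$p(x,y)=g_0(x)\eta(y-f(x)),$$

$$\tilde p(x,y)=p(x,y)+\delta\big[\nu(x)e_0(y)+\big((f(x)+\delta)\nu(x)+g_0(x)\big)e_1(y)\big].$$

The ratio $\tilde p/p$ tends to one uniformly. Under $\tilde p$, the density of $X$ is $g_0+\delta\nu$ and $\mathbb E[Y\mid X]=f(X)+\delta$. So $\tilde p$ belongs to model (CM) for $n$ large, with the intercept increased by $\delta$.

Outside $I$, the two densities of $O_1$ differ by $\delta\,\eta*\nu$. For $z\in I$, they differ by

$$\delta\big[(\eta*\nu)\,e_0+\big(\eta*(f\nu+g_0)+\delta\,\eta*\nu\big)e_1\big].$$

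By (5.11), the $\chi^2$-divergence is at most $C\delta^2e^{-2\kappa T}$. This is at most $1/n$ when $c_1$ is small, and (F1) concludes the proof. □

### 5.4. Proof of Proposition 3.1

For $\varphi\in\mathcal E(T)$, put $v(t)=T^{-1}\log|\varphi(Tt)|$.

*Lower bound.* Let $0<s<1$. On $\mathbb C\setminus\{t\in\mathbb R:|t|\ge s\}$, the function $\operatorname{Re}\sqrt{s^2-t^2}$ is harmonic and at least $|\operatorname{Im}t|$. So $v-a\operatorname{Re}\sqrt{s^2-t^2}$ is subharmonic and bounded above there. Under the harmonic measure at $0$, the variable $|t|$ has density $2s/(\pi t\sqrt{t^2-s^2})$ on $(s,\infty)$. Hence

$$v(0)\le as-(2ms/\pi)\operatorname{arccosh}(1/s).$$

The choice $1/s=\cosh(\alpha+1)$ gives $v(0)\le-2ms/\pi$.

*Limit as $a\to0$.* Let $0<s<1<R$. We have $v\le aR$ on $|t|\le R$ and $v\le-ms$ on $[s,1]$. Thus $\kappa\ge ms\,\omega_R-aR$, where $\omega_R$ is the harmonic measure of $[s,1]$ at $0$ in the slit disc. Since $\omega_R\to1$ as $R\to\infty$, we get $\liminf_{a\to0}\kappa\ge m$.

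*Upper bound.* We superpose elementary extremal functions, in the spirit of [3]. The measure $d\lambda(s)=2m\,ds/(\pi s\sqrt{1-s^2})$ on $(0,1)$ satisfies

$$\int\sqrt{(s^2-t^2)_+}\,d\lambda(s)=m(1-|t|)_+ ,$$

as one checks by differentiating in $t$. It gives mass $a$ to $[s_0,1]$, where $s_0=1/\cosh\alpha$. Divide $[s_0,1]$ into $J$ intervals, with left endpoints $s_j$ and masses $\lambda_j$, and put

$$\varphi(t)=e^{-mT}\prod_j\cos\Big(\lambda_j\sqrt{t^2-s_j^2T^2}\Big).$$

This function is entire of exponential type $a$, and $\log|\varphi(t)|\le-m\min(|t|,T)$ on $\mathbb R$. So it belongs to $\mathcal E(T)$. Moreover $\varphi(0)\ge2^{-J}\exp\{T(\sum\lambda_js_j-m)\}$. Letting $T\to\infty$ and then refining the partition, we obtain

$$\kappa\le m-\int_{s_0}^1s\,d\lambda(s)=(2m/\pi)\arcsin s_0.\qquad\square$$

### 5.5. Proof of Theorem 3.3

We work at $\beta=0$, $g=g_0$, and write $O=O_1$. Let $u$ be bounded with $\mathbb Eu(X)=0$. Along the path $\beta=t$, $g=(1-tu)g_0$, the complete likelihood ratio is $1+t(\xi-u(X))+o(t)$ in $L_2$. The $\chi^2$-divergence for $O$ is therefore

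$$t^2\,\mathbb E\big(\mathbb E[\xi\mid O]-\mathbb E[u(X)\mid O]\big)^2+o(t^2).$$

By (F1), it suffices to show that the coefficient of $t^2$ can be made arbitrarily small. This holds if every square integrable $\psi(O)$ with $\mathbb E[\psi\mid X]=0$ vanishes. Such functions are the estimating functions of [18].

Given such a $\psi$, define

$$F(x)=\int_{\mathbb R\setminus I}\psi(z)\eta(z)e^{xz}dz,\qquad G(x,v)=\int_I\int\psi(y,z)\eta(y-v)\eta(z)e^{xz}\,dy\,dz .$$

The density of $O$ is at least $c/(1+z^2)$ outside $I$, and at least $c\,\eta(y)e^{-C|y|}$ inside. By the Cauchy–Schwarz inequality, $F$ and $G$ are entire and satisfy

$$|F(x)|\le Ce^{(\operatorname{Re}x)^2},\qquad|G(x,v)|\le Ce^{a|\operatorname{Re}x|},$$

the latter for $v$ in any compact set. The condition $\mathbb E[\psi\mid X]=0$ means that $F(x)+G(x,f(x))=0$ on $\mathbb R$, and hence on $\mathbb C$. Since $f$ is bounded on $\mathbb R$, we get $|F(x)|\le Ce^{a|x|}$ for real $x$.

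*The function $F$ vanishes.* We use Hardy's argument [8]. In the first quadrant consider $F(x)e^{-ax+itx^2}$, with $t>0$. It is bounded, by a constant independent of $t$, on the positive axis and on the sector $\operatorname{Re}x\le2t\operatorname{Im}x$. The remaining sector has opening less than $\pi/2$, so the Phragmén–Lindelöf principle extends the bound to it. Letting $t\to0$, and treating the other quadrants alike, we find $|F(x)|\le Ce^{a|\operatorname{Re}x|}$. By the Paley–Wiener theorem, $\psi\eta\mathbf 1_{\mathbb R\setminus I}$ is supported in $I$, so it is zero. Thus $G(x,f(x))\equiv0$.

*The function $G$ vanishes.* Otherwise $G(\cdot,v)\not\equiv0$ for all but countably many $v$. Choose three such real values of $v$ that are not critical values of $f$. For each of them, the zeros $x_k$ of $f-v$ are simple, and they are zeros of $G(\cdot,v)$. Jensen's formula, and Blaschke's condition in the right and left half-planes, give

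$$\#\{k:|x_k|\le r\}=O(r),\qquad\sum_k\frac{|\operatorname{Re}x_k|}{1+|x_k|^2}<\infty. \tag{5.12}$$

By Nevanlinna's second main theorem [9], an entire function that takes each of three values $O(r)$ times in $|x|\le r$ is of exponential type. The type of $f$ is positive, because $f$ is nonconstant and bounded on $\mathbb R$.

The Cartwright–Levinson theorem [11, Lecture 17] applies to entire functions of positive exponential type that are real and bounded on $\mathbb R$. It states that their number of zeros in $\{|x|\le r,\ |\arg x|<\pi/4\}$ is asymptotic to a positive multiple of $r$. Applied to $f-v$, this contradicts the convergence in (5.12).

Hence $G\equiv0$, and $\psi=0$ by uniqueness of the Laplace transform. □

## Appendix

**Lemma A.1.** *For every $r>0$ there are real functions $k_1,\dots,k_J\in C_c^\infty(-r,r)$ and $c>0$ such that, for all $g\in\mathcal G$ and $\beta\in\mathbb R^{m+1}$, the function $f_\beta(x)=\sum_{l\le m}\beta_l\cos(lx)$ satisfies*

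$$\max_j\Big|\int k_j\cdot\big(\eta*(f_\beta g)\big)\Big|=\max_j\Big|\int(\eta*k_j)f_\beta\,g\Big|\ge c|\beta|.$$

*Proof.* Enlarge $\mathcal G$ by allowing $\int g\le1$. The resulting set is weak-star compact in $L_\infty$. For $g$ in this set and $|\beta|=1$, the entire function $\eta*(f_\beta g)$ is not identically zero. So some $k\in C_c^\infty(-r,r)$ makes the integral nonzero. As $\eta*k\in L_1$, the integral is continuous in $(g,\beta)$. A finite subcover gives the result. □

The next lemma builds a cutoff from Gaussian functions. It is responsible for the scale $K\asymp\log\log n$ in Section 5.2. It is related to the logarithmic rate of polynomial approximation with weight $e^{-|x|}$ [7, 1], and the infinite product in its proof goes back to Ingham [10].

**Lemma A.2.** *Given $p,B\ge1$, there are $A\ge2p+2$ and $C$ with the following property. For every large integer $K$ there is a complex measure $\mu$ on $\{|\lambda-1/8|\le1/100\}$, of total variation at most $\exp(e^{CK})$, such that $\Psi(\zeta)=\int e^{\lambda\zeta^2}d\mu(\lambda)$ satisfies:*

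1. *(i) $|\Psi(\zeta)|\le e^{-BK}$ for $|\operatorname{Re}\zeta|\le p$;*
2. *(ii) $|\Psi(z)|\le2$ for real $|z|\le A$;*
3. *(iii) $|1-\Psi(z)|\le e^{-BK|z|+z^2/3}$ for real $|z|\ge A$.*

*Proof. Step 1: an entire cutoff.* Let

$$k(v)=\prod_{j\ge1}\frac{\sin(vj^{-3/2})}{vj^{-3/2}}.$$

From $|\sin u/u|\le e^{|\operatorname{Im}u|}\min(1,1/|u|)$ we get

$$|k(v)|\le\exp\{3|\operatorname{Im}v|-\lfloor(|v|/e)^{2/3}\rfloor\}.$$

Choose $A\ge2p+2$ so large that $|k(v)|\le e^{-B|v|^{1/2}}$ and $\operatorname{Re}v^2\ge0$ on the set

$$\mathcal V=\{v:\ |v|\ge A^2/4,\ |\operatorname{Im}v|\le2p|v|^{1/2}\}.$$

With $D=64p^2+8$, let $\chi(v)=c_Kk(v)^{2K}e^{-v^2/D}$ be normalized to a probability density on $\mathbb R$. Then $c_K\le C\sqrt K$, and $|\chi(v)|\le C\sqrt Ke^{-2BK|v|^{1/2}}$ on $\mathcal V$. Define

$$F(\zeta)=\int_0^\infty\chi(\zeta^2-A^2/2-t)\,dt .$$

On $\mathbb R$ we have $0\le F\le1$. If $|\operatorname{Re}\zeta|\le p$, the argument of $\chi$ lies in $\mathcal V$ and has modulus at least $A^2/4+t$. Hence $|F(\zeta)|\le\frac12e^{-BK}$ for $K$ large. For real $|z|\ge A$ and $K$ large,

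$$1-F(z)\le\int_{z^2/2}^\infty\chi\le\tfrac12e^{-BK|z|}.$$

Let $\|u\|$ be the supremum of $|u(\zeta)|e^{-(\operatorname{Re}\zeta)^2/4}$ over $\mathbb R\cup\{|\operatorname{Re}\zeta|\le p\}$. Since $BK|z|\le3B^2K^2+z^2/12$, it suffices to find $\Psi$ of the required form with

$$\|F-\Psi\|\le e^{-(3B^2+1)K^2}. \tag{A.1}$$

*Step 2: Laplace inversion.* Put $E_\lambda(\zeta)=e^{\lambda\zeta^2}$. For $1/16\le\operatorname{Re}\lambda\le3/16$,

$$\|E_\lambda\|\le\exp\{16p^2(\operatorname{Im}\lambda)^2\}. \tag{A.2}$$

With $\lambda=1/8+i\omega$ and $\widehat\chi(\lambda)=\int e^{-\lambda v}\chi(v)\,dv$, we have

$$F=\frac1{2\pi}\int E_\lambda\,e^{-\lambda A^2/2}\,\frac{\widehat\chi(\lambda)}{\lambda}\,d\omega. \tag{A.3}$$

Moving the contour defining $\widehat\chi$ to $\operatorname{Im}v=-D\omega/2$ gives

$$|\widehat\chi(\lambda)|\le C\sqrt K\exp\{-D\omega^2/4+3DK|\omega|\}.$$

By (A.2) and the choice of $D$, the part $|\omega|>C_1K$ of (A.3) has norm at most half the right side of (A.1), provided $C_1$ is large.

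*Step 3: analytic continuation in $\lambda$.* The map $\lambda(t)=1/8+\arctan(t)/(4\pi)$ sends the unit disc onto the strip $1/16<\operatorname{Re}\lambda<3/16$. By (A.2), the function

$$\Gamma(t)=e^{16p^2\lambda(t)^2}E_{\lambda(t)}$$

has bounded norm on the disc. So its Taylor coefficients at $0$ have bounded norm too.

The point $1/8+i\omega$ corresponds to $t=i\tanh(4\pi\omega)$, for which $1-|t|\ge e^{-8\pi|\omega|}$. For $|\omega|\le C_1K$, the Taylor polynomial of $\Gamma$ of degree $N=\lceil e^{(8\pi C_1+2)K}\rceil$ therefore approximates $\Gamma(t)$ in norm to within $\exp(-e^K)$, for $K$ large.

In the part $|\omega|\le C_1K$ of (A.3), replace $E_\lambda$ by $e^{-16p^2\lambda^2}$ times this polynomial, and call the result $\Psi$. The error is at most $e^{CK^2}\exp(-e^K)$, so (A.1) holds.

Finally, Cauchy's formula on $|t|=1/10$ represents the $j$th Taylor coefficient of $\Gamma$ as a mixture of the $E_\lambda$ with $|\lambda-1/8|\le1/100$. This mixture has total variation at most $C10^j$. Summing over $j\le N$ gives a measure $\mu$ of total variation at most $\exp(e^{CK})$. □
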